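# Nearly tight quantum query bounds for Schatten norms and products of block-encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case number of block-encoding queries needed to estimate the Schatten $p$-norm of a matrix with $n$ columns, for every real $p\ge1$ and relative error $\epsilon\le 1/(100p)$. The algorithms of Luongo and Shao for this problem are exponential in $p$ and linear in $1/\epsilon$. For fixed $p>2$, $n\ge1/\epsilon$, and $p$-norm comparable to the normalization of the block-encoding, we show that the complexity is $\widetilde\Theta(\sqrt n\,\epsilon^{-1/2-1/p})$. For $p\le2$ the linear dependence is necessary. We also settle the cost of their main subroutine, the product of $k$ amplified block-encodings. For contractions, its normalization $2^{k/2}$ can be replaced by $1+\delta$, with $O(\alpha\delta^{-1}\log(1/\epsilon))$ queries to each $\alpha$-block-encoded factor, independently of $k$. This is optimal for $\delta\le1/512$ and $\epsilon\le\delta^2$. Our lower bounds assume that the input normalization is at least twice the promised bound on the spectral norm. As an application, we estimate the partition function of an $n$-dimensional Hamiltonian $0\preceq H\preceq I$ at inverse temperature $\beta\ge2$ with $\widetilde O(\beta(\sqrt{n/\epsilon}+1/\epsilon))$ queries, which is nearly optimal when $\beta\ge4\ln n$.

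## 1 Introduction

Many quantities in statistics, physics and network analysis are spectral sums, that is, traces of matrix functions. This work is mostly about the following family.

**Definition 1 (Schatten $p$-norm).** Let $A\in\mathbb C^{m\times n}$, $n\le m$, have singular values $\sigma_1,\dots,\sigma_n$. For real $p\ge1$, set $\|A\|_p=(\sum_j\sigma_j^p)^{1/p}$.

Classical algorithms estimate a spectral sum by combining a polynomial approximation with a stochastic trace estimator. For positive semi-definite (PSD) matrices, Hutch++ [3] lowers the cost of the second step from $\epsilon^{-2}$ to $\epsilon^{-1}$ matrix-vector products. It does so by finding an approximate dominant eigenspace and treating it exactly.

Luongo and Shao [1] developed a quantum counterpart of this scheme, based on singular value transformation [2] and amplitude estimation [5]. All of their algorithms are linear in $1/\epsilon$. They ask whether a sub-linear dependence is possible, and they remark that they know of no lower bound for trace estimation. We answer their question for Schatten norms, in their input model. We also find the limits of the subroutine that causes the exponential dependence on $p$ in their algorithms.

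### 1.1 Main results

Below, $\alpha$ is the normalization of the input block-encoding (Definition 2), and $\nu\le\alpha$ is a known upper bound on $\|A\|$. We write $S=\|A\|_p^p/\nu^p$, so that $S\le n$.

**Schatten $p$-norms.** For even $p$ and $\nu=\|A\|$, the algorithm of [1] makes
$$\widetilde O\Big(p\,2^{p/4}\,\frac{\alpha}{\epsilon\nu}\sqrt{n/S}\Big)$$
queries. A second algorithm in [1] replaces the factor $p$ by $\sqrt p$. For odd $p$, both also depend on the condition number.

**Theorem (Informal; Theorems 3 and 5).** *Let $p\ge2$, $\epsilon\le1/(100p)$ and $A\ne0$. Up to logarithmic factors, the following numbers of queries suffice to estimate $\|A\|_p$ with relative error $\epsilon$. For $1\le p\le2$, the last line applies for all $\epsilon\le1/(100p)$.*

| Precision | Queries |
|---|---|
| $\epsilon\ge\frac1{pS}$ | $\dfrac{\alpha}{\epsilon\nu}\sqrt{n/S}$ |
| $\frac1{pn}\le\epsilon\le\frac1{pS}$ | $\dfrac{\alpha}{\lVert A\rVert_p}\cdot\dfrac{\sqrt{np}}{\epsilon^{1/2+1/p}}$ |
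| $\epsilon\le\frac1{pn}$ | $\dfrac{\alpha}{\lVert A\rVert_p}\cdot\dfrac{n^{1/p}}{\epsilon}$ |

*If $\nu\le\alpha/2$, each bound is optimal up to logarithmic factors, in the worst case over matrices whose $p$-norm has the given size.*

The dependence on $1/\epsilon$ is therefore sub-linear precisely when $p>2$ and $\epsilon$ lies in the middle range. The condition number plays no role. For $p=1$ and $p=2$, the lower bound shows that the relative-error estimators for $\mathrm{Tr}[A]$ and $\mathrm{Tr}[A^\dagger A]$ used in [1] are nearly optimal.

**Products of block-encodings.** Given block-encodings of $k$ matrices of norm one, the product theorem of [1] returns a block-encoding of their product with normalization $2^{k/2}$.

**Theorem (Informal; Theorems 6 and 7).** *Given $\alpha_i$-block-encodings of square contractions $A_i$, the product $A_k\cdots A_1$ can be block-encoded with normalization $1+\delta\le2$ and error $\epsilon$, using the $i$-th input $O(\alpha_i\delta^{-1}\log(1/\epsilon))$ times. If $\alpha_i\ge2$, $\delta\le1/512$ and $\epsilon\le\delta^2$, this is optimal up to a constant for every $i$.*

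Thus a factor in a long product costs no more than it would cost to amplify that factor alone. By contrast, reaching constant normalization by amplifying the factors separately takes a number of queries quadratic in $k$, at error $\epsilon\le k^{-2}$ (Corollary 8).

**Applications.** For partition functions, we improve the worst-case cost from $\beta\sqrt n/\epsilon$ to $\beta(\sqrt{n/\epsilon}+1/\epsilon)$, up to logarithms. For $\beta\ge4\ln n$ we prove a nearly matching lower bound (Corollary 9).

### 1.2 Preliminaries and notation

We write $\|A\|$ for the spectral norm and $|A|=(A^\dagger A)^{1/2}$. A contraction is a matrix of norm at most one. The Chebyshev polynomial of degree $d$ is $\mathsf T_d$.

**Definition 2 (Block-encoding [2]).** A unitary $U$ is an $(\alpha,\varepsilon)$-block-encoding of $A$ if its top-left block $A'$, of the same shape as $A$, satisfies $\|A-\alpha A'\|\le\varepsilon$. If $\varepsilon=0$, we call $U$ an $\alpha$-block-encoding.

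A query is one use of $U$ or $U^\dagger$, possibly controlled. Algorithms must work for every block-encoding of their input. **All our bounds count queries only.** A circuit *prepares* a vector $z$ with $\|z\|\le1$ if it is a $1$-block-encoding of the column $z$.

The integer $\Lambda$ is a sufficiently large multiple of the logarithm of the parameters of the procedure being run, and $\widetilde O$ hides powers of $\Lambda$. In Theorem 3 these parameters are $n$, $p$, $1/\epsilon$ and $\alpha/\|A\|_p$. "With high probability" means with failure probability $2^{-\Omega(\Lambda)}$.

A real function $g\in C^\Lambda$ is *$D$-smooth* if $|g^{(j)}|\le(D\Lambda)^j$ for $0\le j\le\Lambda$. By the Leibniz rule, the product of a $D$-smooth and a $D'$-smooth function is $(D+D')$-smooth.

Let $K_w$ be the convolution of $2\Lambda$ uniform densities on $[-\frac w{2\Lambda},\frac w{2\Lambda}]$. It is even and supported on $[-w,w]$. The derivative of each factor is a measure of total variation $2\Lambda/w$. Hence, for any measurable $f$ with $|f|\le1$:

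- $f*K_w$ is $(2/w)$-smooth;
- $(f*K_w)(y)=f(y)$ whenever $f$ is affine on $(y-w,y+w)$.

We use three standard tools.

- **(T1) Smooth functions.** Let $X$ be Hermitian with an $\alpha$-block-encoding, $\alpha\le4$, and let $g$ be $D$-smooth on $[-\alpha,\alpha]$, with $D\ge1$. Then $O(D\Lambda)$ queries give a $4$-block-encoding of $g(X)$. If $g$ is even, the same holds for $g(|A|)$ with arbitrary $A$.
- **(T2) Linear amplification** ([6], [2, Theorem 30]). If a circuit prepares $z$, where $c\|z\|\le1/2$ and $1\le c\le2^\Lambda$, then $O(c\Lambda)$ uses of it prepare $cz$. For $c\le1$, one use suffices.
- **(T3) Overlap estimation** (Hadamard test and [5]). Given a circuit preparing $z$ and a $4$-block-encoding of a Hermitian $G$, one can estimate $\langle z|G|z\rangle$ within $\zeta\le1$, with high probability, using each $O(\Lambda/\zeta)$ times.

The first two tools have error $O(2^{-\Lambda})$. Appendix A proves (T1) and shows that both may be treated as exact.

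## 2 Schatten $p$-norms

In the Hadamard test on a maximally entangled state, the cost of locating the relevant singular vectors is multiplied by the cost of resolving their singular values. The following lemma turns this product into a sum.

**Lemma 1 (Trace estimation under a low-rank cover).** *Let $H,W$ be $n\times n$ Hermitian contractions with $WH=H$ and $\operatorname{rank}W\le r$, where $r\in[1,n]$ is known. Let $U_H,U_W$ be $4$-block-encodings of them, and let $0<\eta\le r$. Then $\mathrm{Tr}[H]$ can be estimated within $\eta$, with high probability, using*
$$\widetilde O\big(\sqrt{nr}/\max\{1,\eta\}\big)\text{ queries to }U_W\qquad\text{and}\qquad\widetilde O(r/\eta)\text{ queries to }U_H.$$

Once $\eta<1$, the number of queries to $U_W$ grows only polylogarithmically in $1/\eta$. The reason is that $t\,\mathrm{Tr}[H]$ modulo $1$ is the trace of a bounded sawtooth function of $tH$. That trace is needed only to constant precision, and no eigenvector has to be learned. The difficulty lies in the jumps of the sawtooth, which we handle by a random shift and nested amplification. The proof is in Appendix B.

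> **Algorithm 1: Trace estimation for $\eta<1/8$**
>
> 1. Compute $\tau$ with $|\tau-\mathrm{Tr}[H]|\le1/8$, by amplitude estimation.
> 2. For $t=2,4,8,\dots$, up to the first $t$ with $1/(8t)\le\eta$:
>    - compute $y$ within $1/8$ of $t\,\mathrm{Tr}[H]$ modulo $1$;
>    - let $m$ be the integer nearest to $t\tau-y$, and form the candidate $(y+m)/t$;
>    - replace $\tau$ by the median of $O(\Lambda)$ independent candidates.
> 3. Return $\tau$.

### 2.1 Applications and previous works

Schatten norms appear in matrix completion and in spectral graph theory; see [1] for references. Their normalized versions are studied in the one clean qubit model in [7, 9], and Schatten distances between quantum states in [8]. To our knowledge, [1] gives the best previous relative-error bounds for general $p$ from a block-encoding. It builds on the estimator for $\mathrm{Tr}[B^\dagger B]$ from [10].

The closest result to Lemma 1 is due to van Apeldoorn, Gribling and Nieuwboer [4]. They sum $n$ non-negative numbers, given in binary, to relative error $\epsilon$ with $O(\sqrt{n/\epsilon})$ queries. Their algorithm lists the large entries and removes them, much as Hutch++ removes a subspace. This step is not available when the eigenbasis is unknown.

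We borrow bit-by-bit refinement from Kitaev [11], random shifts from Ta-Shma [12], and nested amplification from Ambainis [13]. The search for the scale of $\|A\|_p$ adapts the conversion from absolute to relative error in [1, 16].

### 2.2 Quantum algorithm

For $0<M\le n^{1/p}\nu$ and $\gamma>0$, define
$$T_p(M,\gamma)=\frac{\alpha p\sqrt n}{\gamma M}\;r^{1/p-1/2},\qquad r=\begin{cases}\min\big\{n,\max\{(M/\nu)^p,1/\gamma\}\big\}&p\ge2,\\ n&p<2.\end{cases}\tag{1}$$
The table in Section 1.1 lists $T_p(\|A\|_p,p\epsilon)$, up to a constant factor.

**Lemma 2 (Absolute error).** *Let $U_A$ be an $\alpha$-block-encoding of $A\in\mathbb C^{m\times n}$. Suppose we know $\nu\le\alpha$ and $M\le n^{1/p}\nu$ with $\|A\|\le\nu$ and $\|A\|_p\le M$. For $p\ge1$ and $0<\gamma\le1/8$, one can estimate $\|A\|_p^p$ within $\gamma M^p$, with high probability, using $\widetilde O(T_p(M,\gamma))$ queries.*

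*Proof.* Rescale so that $\alpha=1$. Put $s_0=\min\{\nu,M\}\ge\|A\|$ and $s_j=s_0e^{-j/p}$ for all integers $j$.

*Windows.* Let $\phi_j$ be the indicator of $\{|x|\le(s_{j-1}+s_j)/2\}$ convolved with $K_w$, where $w=(s_{j-1}-s_j)/2\ge s_j/(2p)$. Then $\phi_j$ is even and $(4p/s_j)$-smooth. It equals $1$ for $|x|\le s_j$ and $0$ for $|x|\ge s_{j-1}$. Define
$$g_j(x)=\frac{|x|^p}{5s_j^p}\big(\phi_j(x)-\phi_{j+1}(x)\big),\qquad H_j=g_j(|A|),\qquad W_j=I-\phi_{j+2}(|A|).$$
Let $J=\lceil\ln(2n/\gamma)\rceil+1$. Since $\phi_0(|A|)=I$, telescoping gives
$$0\le\|A\|_p^p-\sum_{j=0}^{J-1}5s_j^p\,\mathrm{Tr}[H_j]\le n s_{J-1}^p\le\gamma M^p/2 .$$

The function $g_j$ is supported on $s_{j+1}\le|x|\le s_{j-1}$. On the complex disc of radius $x/(2p)$ around a positive point $x$ of this set, $|z^p|\le e^{3/2}s_j^p\le5s_j^p$. By Cauchy's estimates and the Leibniz rule, $g_j$ is $O(p/s_j)$-smooth. So by (T1), $H_j$ and $W_j$ have $4$-block-encodings costing $\widetilde O(p/s_j)$ queries each.

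Put $\rho_j=(M/s_j)^p\ge(M/\nu)^p$. We have $W_jH_j=H_j$. The rank of $W_j$ is at most the number of singular values above $s_{j+2}$, hence at most $r_j=\min\{n,e^2\rho_j\}$.

We estimate $\mathrm{Tr}[H_j]$ within $\eta_j=\gamma\rho_j/(10J)$, using Lemma 1, or by outputting $0$ if $\eta_j>r_j$. These errors contribute at most $\gamma M^p/2$ in total.

*Cost.* With $\rho=\rho_j$ we have $1/s_j=\rho^{1/p}/M$. Window $j$ therefore costs $\widetilde O(p/M)$ times
$$\rho^{1/p}\frac{\sqrt{n\min\{n,\rho\}}}{\max\{1,\gamma\rho\}}+\rho^{1/p}\frac{\min\{n,\rho\}}{\gamma\rho}.$$
The second term is always at most $n^{1/p}/\gamma$. So is the first if $\rho\ge n$ or $p\le2$. Moreover $n^{1/p}\le\sqrt n\,r^{1/p-1/2}$, with $r$ as in (1).

In the remaining case, $p>2$ and $(M/\nu)^p\le\rho\le n$. The first term is then $\sqrt n\,\rho^{1/p+1/2}/\max\{1,\gamma\rho\}$. It increases up to $\rho=1/\gamma$ and decreases afterwards. Its maximum on this interval is attained at $\rho=r$, and is at most $\sqrt n\,r^{1/p-1/2}/\gamma$. Summing over the $J$ windows proves the lemma. ∎

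**Theorem 3 (Algorithm for Schatten $p$-norms).** *Let $p\ge1$ and $0<\epsilon\le1/(100p)$. Let $U_A$ be an $\alpha$-block-encoding of a non-zero $A\in\mathbb C^{m\times n}$, and let $\nu$ be known with $\|A\|\le\nu\le\alpha$. There is a quantum algorithm that, with probability at least $2/3$, returns $\|A\|_p$ with relative error $\epsilon$ after $\widetilde O(T_p(\|A\|_p,p\epsilon))$ queries.*

*Proof.* Write $N=\|A\|_p$ and $S=(N/\nu)^p$. We first find $M$ with $N^p\le M^p\le4N^p$.

*Descent at exponent $q$.* Given $M\ge\|A\|_q$, use Lemma 2 to estimate $\|A\|_q^q$ within $M^q/8$.

- If the estimate is at most $3M^q/8$, then $\|A\|_q^q\le M^q/2$. Replace $M$ by $2^{-1/q}M$ and repeat.
- Otherwise $\|A\|_q^q\ge M^q/4$, and the descent stops.

*Doubling the exponent.* Start with the largest $q<4$ of the form $p/2^i$, $i\ge0$, and with $M=n^{1/q}\nu$. This first descent takes $O(\log(2n)+\log(1+\nu/N))$ steps.

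While $q<p$, replace $M$ by $\min\{M,n^{1/(2q)}\nu\}$ and run the descent at exponent $2q$. The new $M$ is an upper bound on $\|A\|_{2q}$, and by Cauchy–Schwarz,
$$M^{2q}\le16\|A\|_q^{2q}\le16n\|A\|_{2q}^{2q}.$$
Each later descent therefore takes $O(\log(2n))$ steps, and there are $O(\log(2p))$ of them.

*Final estimate.* Apply Lemma 2 at exponent $p$ with $\gamma=p\epsilon/8$. This gives $N^p$ with relative error $p\epsilon/2$, so its $p$-th root has relative error at most $\epsilon$. The cost is $\widetilde O(T_p(N,p\epsilon))$.

We give the $i$-th call to Lemma 2 failure probability $1/(10i^2)$. All calls then succeed with probability at least $2/3$.

*Cost of the descents.* If $p<2$, then $q=p$ and $T_p(M,1/8)\le T_p(N,p\epsilon)$. If $p\ge2$, then $2\le q\le p$, $M\ge N$ and $(M/\nu)^q\ge\sum_j(\sigma_j/\nu)^q\ge S$. Hence
$$T_q(M,\tfrac18)\le8\alpha p\sqrt n\,\min\Big\{\frac1M,\frac{(M/\nu)^{-q/2}}{\nu}\Big\}\le\frac{8\alpha p\sqrt n}{N}\max\{1,S\}^{1/p-1/2}\le8\,T_p(N,p\epsilon).$$
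The last step uses that the $r$ in $T_p(N,p\epsilon)$ is at most $\max\{1,S\}/(p\epsilon)$. ∎

### 2.3 Lower bound

We use the reflections
$$R(\theta)=\begin{pmatrix}\sin\theta&\cos\theta\\ \cos\theta&-\sin\theta\end{pmatrix}.$$
A diagonal matrix with entries $\alpha\sin\theta_j$ has the $\alpha$-block-encoding $\sum_jR(\theta_j)\otimes|j\rangle\langle j|$. The next lemma is the approximate counting bound of Nayak and Wu [15], for oracles that differ only slightly. Its proof is Ambainis's adversary argument [14].

**Lemma 4.** *Let $a\neq b$ lie in $[0,\alpha/2]$, and let $0\le k<k+h\le n$. Consider $n\times n$ diagonal matrices with entries in $\{a,b\}$. Deciding, with probability $2/3$, whether $b$ occurs $k$ or $k+h$ times requires*
$$\Omega\Big(\frac{\alpha}{|a-b|}\cdot\frac{\sqrt{(n-k)(k+h)}}{h}\Big)$$
*queries to an $\alpha$-block-encoding.*

*Proof.* The reflections encoding $a$ and $b$ differ in norm by at most $\vartheta=2|a-b|/\alpha$. Choose uniformly a pair of sets $x\subset y\subseteq[n]$ of sizes $k$ and $k+h$, marking the positions of $b$. Let $\psi_x,\psi_y$ be the corresponding purified states of the algorithm. Let $\psi_{x,j},\psi_{y,j}$ be their components with query index $j$.

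A query changes $\langle\psi_x|\psi_y\rangle$ by at most $\vartheta\sum_{j\in y\setminus x}\|\psi_{x,j}\|\|\psi_{y,j}\|$. Given $x$, each index lies in $y\setminus x$ with probability at most $h/(n-k)$. Given $y$, this probability is at most $h/(k+h)$. By Cauchy–Schwarz, the expected change is at most $\vartheta h/\sqrt{(n-k)(k+h)}$. The inner product starts at $1$ and must end with modulus at most $2\sqrt2/3$. ∎

**Theorem 5 (Lower bound for Schatten $p$-norms).** *Let $p\ge1$, $0<\epsilon\le1/(100p)$, $\nu\le\alpha/2$ and $0<N\le n^{1/p}\nu$. Suppose an algorithm estimates $\|A\|_p$ with relative error $\epsilon$ and probability $2/3$, for every diagonal PSD $n\times n$ matrix with $\|A\|\le\nu$ and $N^p/2\le\|A\|_p^p\le N^p$. Then it makes*
$$\Omega\Big(\frac{T_p(N,p\epsilon)}{\min\{p,\log_2(2n)\}}\Big)$$
*queries to an $\alpha$-block-encoding of $A$ in the worst case.*

*Proof.* Put $\gamma=p\epsilon\le1/100$, and let $r$ be as in (1) with $M=N$. Since $(\frac{1+\epsilon}{1-\epsilon})^p<1+3\gamma$, the algorithm distinguishes two admissible inputs whose values of $\|A\|_p^p$ have ratio at least $1+3\gamma$.

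*Case 1: $r>n/8$, which includes all $p<2$.* Take $b=Nn^{-1/p}\le\nu$ and $a=(1-4\epsilon)b$. The matrices $aI$ and $bI$ are admissible, and $(b/a)^p\ge1+4\gamma$. Lemma 4 with $k=0$ and $h=n$ gives $\Omega(\alpha n^{1/p}/(\epsilon N))$, which is $\Omega(T_p(N,\gamma))$.

*Case 2: $r\le n/8$.* Now $r=\max\{(N/\nu)^p,1/\gamma\}\ge100$. Take
$$k=\lceil r\rceil,\qquad h=\lceil4\gamma k\rceil\le5\gamma k,\qquad b=N(2k)^{-1/p}\le\nu,\qquad a=bn^{-1/p}.$$
With $k$ entries equal to $b$, the value of $\|A\|_p^p$ lies between $kb^p$ and $(k+1)b^p$. With $k+h$ such entries, it is larger by
$$h(1-1/n)b^p\ge3\gamma(k+1)b^p,$$
and it is still at most $2kb^p=N^p$. Both kinds of input are thus admissible and are distinguished by the algorithm.

Finally, $b-a\le b\min\{1,(\ln n)/p\}$. Lemma 4 gives
$$\Omega\Big(\frac{\alpha\sqrt{n/k}}{\gamma b}\cdot\frac{p}{\min\{p,\ln n\}}\Big)=\Omega\Big(\frac{T_p(N,\gamma)}{\min\{p,\ln n\}}\Big).\qquad∎$$

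## 3 Products of block-encodings

In this section the matrices $A_i$ are square contractions of the same size. If instead $\|A_i\|\le\nu_i$ for known $\nu_i$, apply the results to $A_i/\nu_i$.

### 3.1 Applications and previous works

The product theorem of [1] extends a lemma for two factors from [17]. It amplifies each factor to normalization $\sqrt2$ and then multiplies. The time-marching solver of Fang, Lin and Tong [18] amplifies each factor to normalization $1+O(1/k)$. Its total normalization is constant, but its cost is quadratic in $k$.

One can also encode the product in a linear system, as in [19]. Each query to that system involves all $k$ factors, so the cost is again quadratic when the factors are separate circuits.

Our construction follows the idea of linear combination of Hamiltonian simulations [20], which writes a dissipative evolution as an integral of unitary ones. Our kernel is of the form used by Low and Somma [21]. We apply it to a deformation of the singular values, so that no generator or invertibility is needed. We then use a weighted polynomial approximation whose errors do not accumulate with $k$.

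### 3.2 Quantum algorithm

**Theorem 6 (Product of $k$ block-encodings).** *Let $U_i$ be an $\alpha_i$-block-encoding of a contraction $A_i$, with $\alpha_i\ge1$, for $i\in[k]$. For $0<\delta\le1$ and $0<\epsilon\le1/2$, there is a $(1+\delta,\epsilon)$-block-encoding of $A_k\cdots A_1$ that makes $O(\alpha_i\delta^{-1}\log(1/\epsilon))$ queries to $U_i$, for each $i$. The implied constant is absolute.*

*Proof.* By scaling the blocks down, we may assume $\alpha_i\ge4$. Put $\eta=\epsilon/8$, $L=\ln(1/\eta)$ and $Y=8L/\delta$. For an odd function $g$ and a singular value decomposition $A=\sum_j\sigma_ju_jv_j^\dagger$, write $g[A]=\sum_jg(\sigma_j)u_jv_j^\dagger$. Define
$$g_z(x)=x\Big(\frac2{1+x^2}\Big)^z,\qquad F(z)=g_z[A_k]\cdots g_z[A_1].$$
The function $F$ is entire, and $F(0)=A_k\cdots A_1$.

For $x\in[0,1]$ and $\operatorname{Re}z\le1$ we have $|g_z(x)|\le2x/(1+x^2)\le1$. Hence $\|F(z)\|\le1$ on this half-plane. On the boundary line, $g_z$ is bounded by $1$ on the whole real axis:
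$$1-|g_{1+it}(x)|^2=\omega(x):=\Big(\frac{1-x^2}{1+x^2}\Big)^2\qquad(x,t\in\mathbb R).\tag{2}$$
This will let us implement $g_{1+it}$ with no loss of normalization.

*Step 1: a linear combination.* Let $h(z)=\exp\big(L[(1+z/Y)^2-1]\big)$. Apply the residue theorem to
$$\frac{2h(z)F(z)}{z(2-z)}$$
on the strip $-Y\le\operatorname{Re}z\le1$, where $h$ decays at infinity. The only pole is at $0$, with residue $F(0)$.

On the left boundary, $|h|\le\eta$ and $|z(2-z)|\ge|z|^2$, so that boundary contributes at most $\eta$ in norm. The right boundary contributes $\int\mathcal K(t)F(1+it)\,dt$, where
$$\mathcal K(t)=\frac{h(1+it)}{\pi(1+t^2)},\qquad|h(1+it)|\le e^{3\delta/8}e^{-Lt^2/Y^2}.$$
Thus $\int|\mathcal K|\le1+\delta$, and the range $|t|>Y$ contributes at most $2\eta$.

Partition $[-Y,Y]$ into intervals of length at most $\eta/(2k)$. Pick a point $t_j$ in the $j$-th interval, and let $c_j$ be the integral of $\mathcal K$ over it. Since $\|\frac d{dt}F(1+it)\|\le k\ln2$,
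$$\Big\|F(0)-\sum_jc_jF(1+it_j)\Big\|\le4\eta,\qquad\sum_j|c_j|\le1+\delta.\tag{3}$$

*Step 2: a weighted approximation.* Fix $|t|\le Y$ and $\alpha\ge4$, and let $g=g_{1+it}$. We construct an odd complex polynomial $P$ of degree $O(\alpha Y)$ with
$$|P(x)-g(x)|\le\eta\,\omega(x)\qquad(|x|\le\alpha).\tag{4}$$

Let $d\ge\alpha$ be even, put $D=d/\alpha$, and set
$$\mathcal N(x)=\big(\mathsf T_d(x/\alpha)-\mathsf T_d(1/\alpha)\big)^2.$$
This polynomial is even, has all its roots in $[-\alpha,\alpha]$, and vanishes twice at $\pm1$. On that interval $\mathcal N\le4$. For $|x|\le2$, Bernstein's inequality gives $\mathcal N(x)\le4D^2(|x|-1)^2$. Together these give $\mathcal N(x)=O(D^2)\,\omega(x)$ on $[-\alpha,\alpha]$.

Let $P$ be the Hermite interpolant of $g$ at the roots of $\mathcal N$. It has degree less than $2d$, and it is odd by uniqueness. Hermite's formula reads
$$g(x)-P(x)=\frac{\mathcal N(x)}{2\pi i}\oint\frac{g(\zeta)\,d\zeta}{\mathcal N(\zeta)(\zeta-x)}.$$
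We integrate over the boundary of the rectangle $|\operatorname{Re}\zeta|\le\alpha+\frac12$, $|\operatorname{Im}\zeta|\le\frac12$. Three estimates hold there.

- We have $\operatorname{Re}(1+\zeta^2)\ge\frac34+(\operatorname{Re}\zeta)^2$ throughout the rectangle. So $g$ is analytic, and $|g(\zeta)|=O(e^{\pi Y/2}/(1+|\zeta|))$.
- The contour lies outside the ellipse $\{\alpha\cos(\varphi+\frac i{4\alpha}):\varphi\in\mathbb R\}$. So $|\mathsf T_d(\zeta/\alpha)|\ge\sinh(D/4)$ on it.
- By Cauchy–Schwarz, $\oint\frac{|d\zeta|}{(1+|\zeta|)|\zeta-x|}=O(1)$, uniformly in $\alpha$ and $|x|\le\alpha$.

For large $D$ we obtain $|g(x)-P(x)|=O(D^2e^{\pi Y/2-D/2})\,\omega(x)$. Since $Y\ge L$, a suitable $D=O(Y)$ gives (4).

By (2) and (4), $1-|P|\ge\omega/2-\eta\omega\ge\omega/4$. Consequently, on $[-\alpha,\alpha]$,
$$|P|\le1,\qquad|P-g|\le2\eta\sqrt{(1-|P|^2)(1-|g|^2)}.\tag{5}$$

*Step 3: the errors do not accumulate.* Fix $t$. Let $P_i$ be the polynomial of Step 2 for $\alpha_i$, and put $B_i=P_i[A_i]$ and $C_i=g[A_i]$. By (5) and the singular value decomposition of $A_i$,
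$$B_i-C_i=(I-B_iB_i^\dagger)^{1/2}E_i\,(I-C_i^\dagger C_i)^{1/2},\qquad\|E_i\|\le2\eta .$$
For unit vectors $x_0$ and $y_{k+1}$, define $x_i=C_ix_{i-1}$ and $y_i=B_i^\dagger y_{i+1}$. Then
$$
\begin{aligned}
|\langle y_{k+1},(B_k\cdots B_1-C_k\cdots C_1)x_0\rangle|
&\le\sum_i|\langle y_{i+1},(B_i-C_i)x_{i-1}\rangle|\\
&\le2\eta\sum_i\sqrt{\|y_{i+1}\|^2-\|y_i\|^2}\,\sqrt{\|x_{i-1}\|^2-\|x_i\|^2}\\
&\le2\eta .
\end{aligned}
$$
The last step is Cauchy–Schwarz, after which both sums telescope. Replacing each $F(1+it_j)$ in (3) by the corresponding product $B_k\cdots B_1$ gives total error at most $4\eta+2\eta(1+\delta)\le\epsilon$.

*Step 4: the circuit.* We use generalized quantum signal processing [22]. It states that if a complex polynomial $q$ is bounded by $1$ on the unit circle and $V$ is unitary, then $q(V)$ has a $1$-block-encoding made of $\deg q$ controlled uses of $V$ and single-qubit gates.

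Let $\Pi$ project the ancillas of $U_i$ onto zero, and put
$$V=(2\Pi-I)\begin{pmatrix}0&U_i\\U_i^\dagger&0\end{pmatrix}.$$
The operator $(V+V^\dagger)/2$ commutes with $\Pi$. On the range of $\Pi$ it equals $\alpha_i^{-1}\begin{pmatrix}0&A_i\\A_i^\dagger&0\end{pmatrix}$.

Apply [22] to $q(z)=z^{2d}P_i(\alpha_i(z+z^{-1})/2)$, which is bounded by $1$ on the circle by (5). Then multiply by $V^{-2d}$. As $P_i$ is odd, an off-diagonal block of the result is $B_i$. This gives a $1$-block-encoding of $B_i$ with $O(\alpha_iY)$ queries.

We multiply these $k$ block-encodings, using separate ancillas. Only the single-qubit gates depend on $t_j$. The linear combination over $j$ therefore makes the same number of queries as a single term, and its normalization is $\sum_j|c_j|\le1+\delta$. ∎

### 3.3 Lower bound

**Theorem 7 (Lower bound for products).** *Let $\alpha_i\ge2$ for all $i$, $0<\delta\le1/512$ and $0<\epsilon\le\delta^2$. Consider a circuit that turns any $\alpha_i$-block-encodings $U_i$ of any contractions $A_i$ into a $(1+\delta,\epsilon)$-block-encoding of $A_k\cdots A_1$. Then:*

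1. *It makes $\Omega(\alpha_i\delta^{-1}\log(1/\epsilon))$ queries to $U_i$, for every $i$.*
2. *If it queries the joint oracle $\sum_i|i\rangle\langle i|\otimes U_i$ instead, it still makes $\Omega(\delta^{-1}\log(1/\epsilon)\sum_i\alpha_i)$ queries.*

*Proof.* Let $\mathcal I=\{i\}$ for the first claim and $\mathcal I=[k]$ for the second. Let $T$ be the number of queries in question.

We use scalar inputs. Define $\theta_i\in(0,\pi/6]$ by $\alpha_i\sin\theta_i=1$, and put $\mu_i=\cot\theta_i=\sqrt{\alpha_i^2-1}$. For $i\notin\mathcal I$, take $U_i=R(\theta_i)$. For $i\in\mathcal I$, take $U_i=R(\theta_i+\theta)$, which encodes
$$x_i=\cos\theta+\mu_i\sin\theta.$$
Put $\Gamma=\sum_{i\in\mathcal I}\mu_i$, substitute $\theta=s/\Gamma$, and let $f(s)=\prod_{i\in\mathcal I}x_i$.

Let $\Phi(s)$ be $1+\delta$ times the top-left entry of the circuit. It is a trigonometric polynomial of degree at most $T$ in $\theta$, bounded by $1+\delta$ on the real axis. Hence $|\Phi(s)|\le2e^{T|s|/\Gamma}$ for complex $s$. The entire function $E=\Phi-f$ satisfies three bounds.

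- For $-\frac12\le s\le0$ we have $|\theta|\le1/(2\mu_i)\le\theta_i$, so $0\le x_i\le1$. The inputs are valid, and $|E(s)|\le\epsilon$.
- For $0\le s\le\frac12$ we have $x_i\ge1+\mu_i\theta/2$, so $f(s)\ge1+s/2$. Therefore $|E(4\delta)|\ge\delta$.
- For complex $|s|\le1$ we have $|x_i|\le e^{\mu_i|\theta|}$, so $|f(s)|\le e$. Therefore $|E(s)|\le5e^{T|s|/\Gamma}$.

Now substitute $s=128\delta\big(\frac{w+w^{-1}}2-1\big)$. The circle $|w|=1$ maps into $[-\frac12,0]$. The circle $|w|=e$ maps into $|s|\le384\delta\le1$. The point $s=4\delta$ corresponds to $w=e^\tau$ with $0<\tau\le1/4$. Hadamard's three-circles theorem gives
$$\delta\le\epsilon^{3/4}\big(5e^{384\,\delta T/\Gamma}\big)^{1/4}.$$
Since $\delta^4\ge\epsilon^2$, we conclude that
$$T\ge\frac{\Gamma}{384\,\delta}\ln\frac1{5\epsilon}.$$
Both claims follow, because $\mu_i\ge\alpha_i/2$. ∎

**Corollary 8 (Separate amplification is quadratic).** *Let $k\ge1024$, $\epsilon\le k^{-2}$ and $\alpha\ge2$. For each $i\in[k]$, suppose a circuit turns any $\alpha$-block-encoding of any contraction into a $(\beta_i,\epsilon)$-block-encoding of it, where $\beta_i\ge1$ and $\prod_i\beta_i\le2$. Then these circuits make $\Omega(\alpha k^2\log(1/\epsilon))$ queries in total.*

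*Proof.* At least half of the $\beta_i$ are at most $2^{2/k}\le1+2/k$. Apply Theorem 7 to each of those circuits, with one factor and $\delta=2/k$. ∎

Under the same hypotheses, Theorem 6 encodes the product with normalization $2$ using $O(\alpha k\log(1/\epsilon))$ queries.

## 4 Application to partition functions

For an $n$-dimensional Hamiltonian, let $Z=\mathrm{Tr}[e^{-\beta H}]$. The algorithm of Poulin and Wocjan [23], in the form given by Bravyi, Chowdhury, Gosset and Wocjan [24], costs $\widetilde O(\frac\beta\epsilon\sqrt{n/Z})$. Even when the ground energy is zero, this can be $\beta\sqrt n/\epsilon$. The term $\Omega(\beta/\epsilon)$ in the lower bound below comes from an energy shift, an argument that appears in [25].

**Corollary 9 (Partition functions).** *Let $U$ be a $1$-block-encoding of an $n\times n$ matrix $0\preceq H\preceq I$. Let $\beta\ge2$ and $\epsilon\le1/100$. With probability at least $2/3$, one can estimate $Z$ with relative error $\epsilon$ using*
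$$\widetilde O\Big(\frac\beta\epsilon\Big(1+\sqrt{\frac n{\max\{Z,1/\epsilon\}}}\Big)\Big)\le\widetilde O\Big(\beta\sqrt{\frac n\epsilon}+\frac\beta\epsilon\Big)$$
*queries. If $n\ge2$ and $\beta\ge4\ln n$, then $\Omega\big(\frac\beta{\log n}\sqrt{n/\epsilon}+\frac\beta\epsilon\big)$ queries are necessary in the worst case.*

*Proof.* The function $e^{-x-1}$ is $1$-smooth on $[-1,1]$. By (T1), $A=e^{-H}$ has a $4e$-block-encoding costing $\widetilde O(1)$ queries. Apply Theorem 3 with $p=\beta$, $\nu=1$ and error $\epsilon/(2\beta)$, and raise the result to the power $\beta$.

Here $\|A\|_\beta^\beta=Z$ and $\|A\|_\beta\ge n^{1/\beta}/e$. The cost is therefore $\widetilde O(\frac\beta\epsilon\sqrt{n/r})$, with $r=\min\{n,\max\{Z,2/\epsilon\}\}$.

For the lower bound, the algorithm distinguishes partition functions whose ratio is at least $1+3\epsilon$. Comparing $\frac14I$ with $(\frac14+\frac{3\epsilon}\beta)I$ in Lemma 4 gives $\Omega(\beta/\epsilon)$. This is enough unless $k=\lfloor1/(8\epsilon)\rfloor\le n/2$.

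In that case, take $b=\frac14$, $a=\frac14+\frac{\ln n}\beta$ and $h=1$. Passing from $k$ to $k+1$ entries equal to $b$ multiplies $Z$ by at least $1+\frac1{2(k+1)}\ge1+3\epsilon$. Lemma 4 gives $\Omega(\beta\sqrt{nk}/\log n)$. ∎

## 5 Conclusions and future works

For Schatten norms, the exponential dependence on $p$ and the condition number in [1] can both be removed. The linear dependence on $1/\epsilon$ can be improved only for $p>2$, and only in the middle range of precisions. There the optimal exponent is $1/2+1/p$.

Several questions remain. We have not optimized the logarithmic factors in Lemma 1, and we do not claim optimality for $\epsilon>1/(100p)$. For products, we have not determined the complexity when $\epsilon>\delta^2$, or when the normalization may be large. The circuit of Theorem 6 combines $\mathrm{poly}(k/(\delta\epsilon))$ terms, and we have not tried to reduce its gate count. Finally, one may ask for the cost when the factors are not contractions but all partial products are bounded.

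## Appendix A: Further preliminaries

### A.1 Proof of (T1)

Jackson's theorem [26, Chapter 4] gives, for $f\in C^\Lambda[-1,1]$ and $d\ge2\Lambda$, a polynomial of degree $d$ within $(\pi/d)^\Lambda\|f^{(\Lambda)}\|_\infty$ of $f$. For $f(x)=g(\alpha x)$, some $d=O(D\Lambda)$ makes this error at most $2^{-\Lambda}$. If $g$ is even, we take the even part of the polynomial.

After division by $4$, the polynomial is bounded by $1/2$. A real polynomial of degree $d$ with this bound can be applied to a block-encoded Hermitian matrix with $O(d)$ queries [2, Theorem 56]. If it is even, it can be applied to the singular values of any block-encoded matrix [2, Corollary 18]. ∎

### A.2 Treating the subroutines as exact

**Lemma 10.** *Let $U$ have top-left block $\widetilde B$, and let $B$ be a contraction with $\|B-\widetilde B\|\le\xi\le1$. After adding idle ancillas, $U$ is within $O(\sqrt\xi)$ of a unitary whose top-left block is $B$.*

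*Proof.* We may assume that $\xi$ is small. With enough idle ancillas, the first block column of $U$ is
$$V=\begin{pmatrix}\widetilde B\\ J(I-\widetilde B^\dagger\widetilde B)^{1/2}\end{pmatrix}$$
for some isometry $J$. Define the isometry $V'$ in the same way from $B$ and $J$. For PSD matrices $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$, so $\zeta=\|V-V'\|=O(\sqrt\xi)$.

The matrix $G=V'V^\dagger+(I-V'V'^\dagger)(I-VV^\dagger)$ satisfies $GV=V'$, $G^\dagger V'=V$ and $\|G-I\|\le2\zeta$. Its unitary polar factor $O$ thus satisfies $OV=V'$ and $\|O-I\|\le4\zeta$. Take $OU$. ∎

Working from the innermost subroutine outwards, replace each use of (T1) or (T2) by the exact unitary of Lemma 10. This changes the final state by $O(2^{-\Lambda/2})$ per call. The total number of calls, at all nesting depths, is polynomial in $\Lambda$ and the parameters of the procedure. The change is therefore $2^{-\Omega(\Lambda)}$ for our choice of $\Lambda$.

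## Appendix B: Trace estimation subroutine

*Proof of Lemma 1.* Write $|X\rangle\!\rangle=(X\otimes I)\sum_{i=1}^n|i\rangle|i\rangle$, so that $\langle\!\langle X|G\otimes I|X\rangle\!\rangle=\mathrm{Tr}[X^\dagger GX]$. Since $WH=H$, we have $\operatorname{rank}H\le r$. We also have $Wg(H)=g(H)W=g(H)$ for every real function $g$ with $g(0)=0$.

**Step 1: the direct estimate.** Applying $U_W$ to a maximally entangled state prepares $|W\rangle\!\rangle/(4\sqrt n)$. By (T2), $\widetilde O(\sqrt{n/r})$ queries to $U_W$ prepare
$$v=\frac{|W\rangle\!\rangle}{2\sqrt r},\qquad\|v\|\le\tfrac12 .$$
For $g(0)=0$,
$$\langle v|g(H)\otimes I|v\rangle=\frac{\mathrm{Tr}[g(H)]}{4r}.\tag{6}$$
By (T3), we can estimate $\mathrm{Tr}[H]$ within $\eta$ using $\widetilde O(r/\eta)$ preparations of $v$ and queries to $U_H$. This proves the lemma for $\eta\ge1/8$, and implements line 1 of Algorithm 1.

For smaller $\eta$, we prove the following claim in Steps 2–4.

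> **Claim.** For $1\le t\le1/\eta$, one can find $t\,\mathrm{Tr}[H]$ modulo $1$ within $1/8$, with probability at least $4/5$. This takes $\widetilde O(r)$ preparations of $v$ and $\widetilde O(rt)$ queries to $U_H$.

**Step 2: a random sawtooth.** Draw $u$ uniformly from $[\frac14,\frac34]$, and put
$$\psi(y)=y-\lceil y-u\rceil,\qquad\Delta(y)=\operatorname{dist}(y,u+\mathbb Z).$$
Then $|\psi|\le1$, $\psi(0)=0$ and $\mathrm{Tr}[\psi(tH)]\equiv t\,\mathrm{Tr}[H]\pmod1$.

Let $C\ge1$ be an absolute constant such that (T2) makes at most $Cc\Lambda$ calls. Put
$$B=(8C\Lambda)^2,\qquad w_\ell=B^{-\ell}/16,\qquad R_\ell=10\Lambda rB^{-\ell}.$$
Let $L$ be the least integer with $R_L<1$. By our choice of $\Lambda$, we have $L+1\le\Lambda$.

Let $n_\ell$ be the number of eigenvalues $\lambda$ of $H$, with multiplicity, such that $\Delta(t\lambda)\le3w_\ell$. A zero eigenvalue is never counted, since $\Delta(0)\ge1/4$. Any other eigenvalue is counted with probability at most $12w_\ell\le B^{-\ell}$.

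By Markov's inequality, with probability at least $9/10$ we have $n_\ell\le R_\ell$ for all $0\le\ell\le L$. We assume this event from now on; the cost of the circuits below does not depend on it. In particular, $n_L=0$.

Define the $(2/w_\ell)$-smooth functions
$$\psi_\ell=\psi*K_{w_\ell},\qquad\chi_\ell=\mathbf 1_{\{\Delta\le2w_\ell\}}*K_{w_\ell}.$$
They have the following properties:

- $\psi_\ell=\psi$ wherever $\Delta>w_\ell$;
- $\chi_\ell=1$ wherever $\Delta\le w_\ell$, and $\chi_\ell=0$ wherever $\Delta>3w_\ell$.

Hence $\psi_0(0)=\chi_0(0)=0$ and $\chi_{\ell+1}\chi_\ell=\chi_{\ell+1}$. The function $f_\ell=(\psi_{\ell+1}-\psi_\ell)/2$ is $(2/w_{\ell+1})$-smooth and satisfies $\chi_\ell^2f_\ell=f_\ell$. Since $n_L=0$, we have $\psi(tH)=\psi_L(tH)$, and so
$$\mathrm{Tr}[\psi(tH)]=\mathrm{Tr}[\psi_0(tH)]+2\sum_{\ell=0}^{L-1}\mathrm{Tr}[f_\ell(tH)].\tag{7}$$

**Step 3: nested amplification.** For $0\le\ell<L$, let
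$$z_\ell=\frac{|\chi_\ell(tH)\rangle\!\rangle}{2\sqrt{R_\ell}}.$$
Since $n_\ell\le R_\ell$, we have $\|z_\ell\|\le1/2$. These vectors satisfy
$$z_0=\frac{\chi_0(tH)\otimes I}{\sqrt{10\Lambda}}\,v,\qquad z_{\ell+1}=\sqrt B\,\big(\chi_{\ell+1}(tH)\otimes I\big)z_\ell .$$
By (T1), a $4$-block-encoding of $\chi_\ell(tH)$ costs at most $C'\Lambda tB^\ell$ queries to $U_H$, for an absolute constant $C'$.

Preparing $z_0$ needs no amplification, because $\sqrt{10\Lambda}\ge4$. To prepare $z_{\ell+1}$ from $z_\ell$, we apply the block-encoding of $\chi_{\ell+1}(tH)$ and amplify by $4\sqrt B$. This takes at most $4C\Lambda\sqrt B=B/2$ calls.

Let $a_\ell$ and $b_\ell$ count the preparations of $v$ and the queries to $U_H$ used to prepare $z_\ell$. Then
$$a_0=1,\qquad b_0\le C'\Lambda t,\qquad a_{\ell+1}\le\tfrac B2a_\ell,\qquad b_{\ell+1}\le\tfrac B2\big(b_\ell+C'\Lambda tB^{\ell+1}\big).$$
By induction, $a_\ell\le B^\ell$ and $b_\ell\le C'\Lambda tB^{\ell+1}$.

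**Step 4: estimating the residue.** We estimate each of the $L+1\le\Lambda$ terms of (7) within $1/(8\Lambda)$.

For the first term we use (6) and (T3). This takes $\widetilde O(r)$ preparations of $v$ and $\widetilde O(rt)$ queries to $U_H$. For the other terms we use
$$\langle z_\ell|f_\ell(tH)\otimes I|z_\ell\rangle=\frac{\mathrm{Tr}[f_\ell(tH)]}{4R_\ell}.$$
As $R_\ell\ge1$ for $\ell<L$, (T3) needs $\widetilde O(R_\ell)$ rounds. Each round uses $O(B^\ell)$ preparations of $v$ and $\widetilde O(tB^\ell)$ queries to $U_H$, because $B=O(\Lambda^2)$. Since $R_\ell B^\ell=10\Lambda r$, the Claim follows.

**Step 5: refinement.** Suppose that, before the iteration with parameter $t$ in Algorithm 1, we have $|\tau-\mathrm{Tr}[H]|\le1/(4t)$. This holds for $t=2$ by Step 1.

With probability at least $4/5$, the Claim returns $y$ such that $|y+m-t\,\mathrm{Tr}[H]|\le1/8$ for some integer $m$. Then
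$$|t\tau-y-m|\le\tfrac14+\tfrac18<\tfrac12,$$
so $m$ is the integer chosen by the algorithm. The candidate $(y+m)/t$ is within $1/(8t)$ of $\mathrm{Tr}[H]$, and with high probability so is the median. This is the hypothesis needed for $2t$.

There are $O(\log(1/\eta))$ iterations, each with $t\le1/\eta$. In total we make $\widetilde O(r/\eta)$ queries to $U_H$ and $\widetilde O(r)$ preparations of $v$. The preparations cost $\widetilde O(\sqrt{nr})$ queries to $U_W$. ∎
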